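\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{open}{Open Problem}[section]

\title[Local controllability of coupled KdV systems]{A short proof of local controllability for dispersively coupled KdV systems with four boundary controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q53, 93B05, 93B07}
\keywords{Gear--Grimshaw system, exact boundary controllability, energy identity}

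\begin{document}

\begin{abstract}
We give a short proof of the theorem of Gallego, Pazoto and Rivas on the local exact controllability of the Gear--Grimshaw system on a bounded interval. Under the usual positivity conditions on the coefficients, and if the drift $r$ and the dispersive coupling $a$ are nonzero, each of their four configurations of four boundary controls works for every length and every time. No sharp trace theory is needed. The spectral problem, previously treated with the Lambert function, is settled by applying one energy identity to two solutions of an ordinary differential system. The proof also covers $a=0$, except for one configuration at the critical lengths of the scalar KdV equation, where the linearized system is not controllable. Their assertion on three controls, with its constant taken as in their proof, holds only because its hypothesis is never met: we show that the two configurations concerned are never locally exactly controllable in $L^2$.
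\end{abstract}

\maketitle

\section{Introduction}

Gear and Grimshaw \cite{GG} modelled two strongly interacting long internal waves by the following pair of Korteweg--de Vries (KdV) equations, with real coefficients and real unknowns:
\begin{equation}\label{kdv}
\begin{cases}
u_t+uu_x+u_{xxx}+av_{xxx}+a_1vv_x+a_2(uv)_x=0,\\
cv_t+rv_x+vv_x+abu_{xxx}+v_{xxx}+a_2buu_x+a_1b(uv)_x=0,\\
u(0,x)=u_0(x),\quad v(0,x)=v_0(x).
\end{cases}
\end{equation}
We consider it for $0<t<T$ and $0<x<L$, with the boundary inputs
\begin{equation}\label{inputs}
\begin{cases}
u(t,0)=h_0(t),\quad u_x(t,L)=h_1(t),\quad u_{xx}(t,L)=h_2(t),\\
v(t,0)=g_0(t),\quad v_x(t,L)=g_1(t),\quad v_{xx}(t,L)=g_2(t),
\end{cases}
\end{equation}
and we assume throughout that
\begin{equation}\label{coef}
b,c>0,\qquad 1-a^2b>0,\qquad r\neq0.
\end{equation}
The question is whether any two small states in $\X=L^2(0,L)^2$ can be joined by a solution in
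\[
X_T=C([0,T];\X)\cap L^2(0,T;H^1(0,L)^2)
\]
when only some inputs are \emph{active} and the others are zero. We study the following configurations of active inputs:
\[
\begin{array}{rl@{\qquad}rl@{\qquad}rl}
\text{(i)}&h_0,h_1,h_2,g_1; &\text{(iii)}&h_0,h_1,g_0,g_1; &\text{(v)}&h_0,h_1,g_0;\\
\text{(ii)}&h_1,g_0,g_1,g_2; &\text{(iv)}&h_1,h_2,g_1,g_2; &\text{(vi)}&h_0,g_0,g_1.
\end{array}
\]

The basic method for such questions is due to Rosier \cite{Ro}. He combined multipliers, compactness and the Fourier transform, and discovered that the linearized KdV equation loses controllability at certain critical lengths. With boundary conditions different from \eqref{inputs}, system \eqref{kdv} was studied by Micu, Ortega and Pazoto \cite{MOP}, by Cerpa and Pazoto \cite{CP}, and by Capistrano-Filho, Gallego and Pazoto \cite{CGP1,CGP2}.

The scalar form of \eqref{inputs} comes from Colin and Ghidaglia \cite{CG}, and its control theory from Cerpa, Rivas and Zhang \cite{CRZ}. When only the first derivative is controlled, the critical lengths form the set $\mathbb F$ of those $\ell>0$ for which
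\begin{equation}\label{scalar}
y'''+y'+\sigma y=0,\qquad y(0)=y'(0)=y'(\ell)=y''(\ell)+y(\ell)=0
\end{equation}
has a nonzero solution for some $\sigma\in\C$. This set is nonempty and countable \cite[Remark 1.2 and Lemma 3.3]{CRZ}.

Configurations (i)--(vi) are the subject of the main theorem of Gallego, Pazoto and Rivas \cite[Theorem 1.1]{GPR}. Their proof, the only one we know, uses sharp trace estimates in $H^{\pm1/3}(0,T)$ and an observability inequality for each configuration. Its hardest step is to show that a certain polynomial of degree six cannot divide a function $\gamma e^{L\mu}-\beta\mu^2$. This is done in four cases, using the branches of the Lambert function and the relations between roots and coefficients.

We do not study the roots. Divisibility means that \emph{every} solution of the eigenvalue equation satisfies $\gamma Y(x+L)=\beta Y''(x)$. The energy identity for one such solution shows that the eigenvalue is imaginary, and for a second one it then gives $r=0$. The sharp trace theory is also unnecessary. The inputs $h_1,g_1$ already reach a subspace of finite codimension, so the other inputs may be taken regular, and energy estimates suffice.

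The result for three controls involves a constant $C_1=C_1(T,L)$ such that the solutions $(\varphi,\psi)$ of the adjoint system \eqref{adjoint} satisfy
\begin{equation}\label{C1}
\int_0^T\psi_x(t,L)^2\,dt\le C_1\int_0^L\Big(\frac bc\,\varphi_T^2+\psi_T^2\Big)dx.
\end{equation}
The constant used in the proof of \cite[Proposition 3.2]{GPR} has this property. The definition displayed earlier in that paper is different, and is treated in Remark \ref{literal}.

\begin{theorem}\label{main}
Let $T,L>0$ and assume \eqref{coef}. Fix one of the configurations {\rm(i)--(iv)}. In configuration {\rm(i)}, exclude the case
\begin{equation}\label{exc}
a=0,\qquad r>0,\qquad \sqrt r\,L\in\mathbb F.
\end{equation}
There are $\delta,C>0$ with the following property. If $U_0=(u_0,v_0)$ and $U_T=(u_T,v_T)$ satisfy $\|U_0\|_\X+\|U_T\|_\X\le\delta$, there are controls in this configuration,
\[
(h_0,h_1,h_2),\ (g_0,g_1,g_2)\in H^1_0(0,T)\times L^2(0,T)\times H^1_0(0,T),
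\]
for which \eqref{kdv}--\eqref{inputs} has a unique solution $U=(u,v)\in X_T$. It satisfies $U(T)=U_T$ and
\begin{equation}\label{cost}
\|U\|_{X_T}\le C\big(\|U_0\|_\X+\|U_T\|_\X\big).
\end{equation}
The same holds for {\rm(v)} and {\rm(vi)} if \eqref{C1} is valid with $0<C_1(1-a^2b)<c$.
\end{theorem}

These controls belong to the space $H^{1/3}\times L^2\times H^{-1/3}$ of \cite{GPR}. The last sentence of the theorem is true only because its hypothesis is empty. The next statement records this, and shows that neither that sentence nor the exclusion \eqref{exc} can be improved.

\begin{proposition}\label{sharp}
Let $T,L>0$ and assume \eqref{coef}.
\begin{enumerate}
\item[(a)] Every constant $C_1$ in \eqref{C1} satisfies $C_1(1-a^2b)\ge c$.
\item[(b)] In configurations {\rm(v)} and {\rm(vi)}, there are arbitrarily small states in $\X$ that no solution in $X_T$ reaches from $0$ at time $T$, whatever the size of the controls.
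\item[(c)] In configuration {\rm(i)} under \eqref{exc}, the linearized system is not controllable, and the conclusion of Theorem \ref{main}, which includes \eqref{cost}, is false.
\end{enumerate}
\end{proposition}

For $a\ne0$ we thus prove all of \cite[Theorem 1.1]{GPR}, with either definition of $C_1$. That theorem is printed without the hypothesis $a\neq0$, although the change of variables in \cite[Remark 2.1]{GPR} requires it. For $a=0$ its literal statement is false (Remark \ref{literal}). One case of it is neither proved nor disproved here: configuration (i) under \eqref{exc}, with no bound such as \eqref{cost}. By (c), the linear result from which \cite{GPR} deduces that case does not hold.

Section \ref{wp} contains the energy estimates. Section \ref{obs} treats the spectral problem and the constant $C_1$, and Section \ref{contr} completes the proof of Theorem \ref{main}. Section \ref{comments}, which that proof does not use, gives (b) and (c). Only standard functional analysis is assumed, including basic semigroup theory \cite{Pa} and the Aubin--Lions lemma \cite{Si}.

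\section{Well-posedness}\label{wp}

Let $e_1,e_2$ be the standard basis of $\C^2$, let $y\cdot z=y_1z_1+y_2z_2$, and put
\[
M=\begin{pmatrix}b&0\\0&c\end{pmatrix},\quad
A=\begin{pmatrix}b&ab\\ab&1\end{pmatrix},\quad
R=\begin{pmatrix}0&0\\0&r\end{pmatrix},\quad
\cL=M^{-1}(A\partial_x^3+R\partial_x).
\]
By \eqref{coef}, $M$ and $A$ are positive definite. We give $\X$ the inner product $\ip UV=\int_0^LMU\cdot V\,dx$. It is extended bilinearly to complex functions, for which $\|Y\|^2=\ip Y{\bar Y}$. We write $H^k$ for $H^k(0,L)^2$, and $C$ for constants that may change from line to line.

With $f_k=(h_k,g_k)$ and $f=(f_0,f_1,f_2)$, problem \eqref{kdv}--\eqref{inputs} is
\begin{equation}\label{lin}
\begin{cases}
U_t+\cL U=F,\qquad U|_{t=0}=U_0,\\
U(t,0)=f_0,\quad U_x(t,L)=f_1,\quad U_{xx}(t,L)=f_2,
\end{cases}
\end{equation}
where $F=N(U)$ and the components of $N(U)$ are linear combinations of $uu_x$, $uv_x$, $vu_x$, $vv_x$.

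\subsection{Linear system}
For $Y\in H^3$, real or complex, define the energy flux
\[
J_Y=2\re(AY''\cdot\bar Y)-AY'\cdot\bar Y'+r|Y_2|^2 .
\]
Differentiation gives the first identity below. If $Y(0)=0$, an integration by parts gives the second:
\begin{gather}
J_Y'=2\re(M\cL Y\cdot\bar Y),\label{flux}\\
\int_0^LJ_Y=2\re(AY'\cdot\bar Y)(L)-3\int_0^LAY'\cdot\bar Y'+r\int_0^L|Y_2|^2.\label{intflux}
\end{gather}
They yield Kato's smoothing estimate by the affine multipliers of \cite{Ro}. Let $q_+=L+x$ and $q_-=2L-x$.

\begin{lemma}\label{energy}
There are $\kappa,C>0$ such that, for all real $Y\in H^3$ with $Y(0)=0$ and with $AY''(L)$ equal to $0$ or to $-RY(L)$,
\begin{align}
-2\ip{q_+\cL Y}Y+\kappa\|Y'\|^2&\le C\big(\|Y\|^2+|Y'(L)|^2\big),\label{plus}\\
2\ip{q_-\cL Y}Y+\kappa\|Y'\|^2&\le C\|Y\|^2\qquad\text{if also }Y'(0)=0.\label{minus}
\end{align}
\end{lemma}

\begin{proof}
For $q=q_\pm$, \eqref{flux} and \eqref{intflux} give
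\[
2\ip{q\cL Y}Y=[qJ_Y]_0^L\mp\int_0^LJ_Y
=\pm3\int_0^LAY'\cdot Y'-\big[q\,AY'\cdot Y'\big]_0^L+E,
\]
where $|E|\le C(|Y(L)|^2+|Y(L)||Y'(L)|+\|Y\|^2)$. Since $|Y(L)|^2\le C\|Y\|\|Y'\|$, we have $|E|\le\varepsilon(\|Y'\|^2+|Y'(L)|^2)+C_\varepsilon\|Y\|^2$ for every $\varepsilon>0$. Take $\varepsilon$ small and use the positivity of $A$.
\end{proof}

Introduce the dense subspaces
\begin{align*}
D&=\{Y\in H^3: Y(0)=Y'(L)=Y''(L)=0\},\\
D_*&=\{\Phi\in H^3:\Phi(0)=\Phi'(0)=A\Phi''(L)+R\Phi(L)=0\}.
\end{align*}
For $Y\in H^3$ and $\Phi\in D_*$, integration by parts gives
\begin{equation}\label{green}
-\ip{\cL Y}\Phi=\ip Y{\cL\Phi}+B\big((Y(0),Y'(L),Y''(L)),\Phi\big),
\end{equation}
where
\[
B(f,\Phi)=f_0\cdot A\Phi''(0)+f_1\cdot A\Phi'(L)-f_2\cdot A\Phi(L).
\]
Let $\cA=-\cL|_D$ and $\cA_*=\cL|_{D_*}$. By Lemma \ref{energy}, for large $\omega$ the operators $\cA-\omega$ and $\cA_*-\omega$ are injective, and are dissipative for the equivalent inner products with weights $q_+$ and $q_-$, respectively. Each is given by six boundary conditions for an ordinary differential system with a six-dimensional solution space, so injectivity implies surjectivity. By the Lumer--Phillips theorem, $\cA$ and $\cA_*$ generate $C_0$-semigroups. Formula \eqref{green} shows that $\cA_*\subset\cA^*$, and equality follows because both are generators. Let $S(t)$ be the semigroup generated by $\cA$.

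A \emph{solution} of \eqref{lin} is a function $U\in X_T$ with $U|_{t=0}=U_0$ such that, in $\mathcal D'(0,T)$,
\begin{equation}\label{weak}
\frac d{dt}\ip U\Phi=\ip U{\cL\Phi}+\ip F\Phi+B(f,\Phi)\qquad\text{for all }\Phi\in D_*.
\end{equation}
By \eqref{green}, this includes classical solutions and their limits, and hence the solutions of \cite{GPR}. Put $\mathcal U_T=H_0^1(0,T)^2\times L^2(0,T)^2\times H^1_0(0,T)^2$.

\begin{proposition}\label{wellposed}
For $U_0\in\X$, $F\in L^1(0,T;\X)$ and $f\in\mathcal U_T$, problem \eqref{lin} has a unique solution, and
\[
\|U\|_{X_T}\le C\big(\|U_0\|+\|F\|_{L^1(0,T;\X)}+\|f\|_{\mathcal U_T}\big),
\]
with $C$ uniform for bounded $T$.
\end{proposition}

\begin{proof}
Subtracting $f_0+(x^2/2-Lx)f_2$ from $U$ reduces the problem to $f_0=f_2=0$. Suppose first that $U_0\in D$, $F\in C^1([0,T];\X)$ and $f_1\in C_c^\infty(0,T)^2$. The problem for $U-xf_1$ is then a Cauchy problem for $\cA$ with a $C^1$ source, and has a classical solution. By \eqref{plus},
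\[
\frac d{dt}\ip{q_+U}U+\kappa\|U_x\|^2\le C\big(\|U\|^2+|f_1|^2+\|F\|\|U\|\big).
\]
Gronwall's lemma gives the estimate, and density gives existence for general data.

Uniqueness is standard (cf.\ \cite{Ba}). If all data vanish, take $\Phi=(\omega-\cA^*)^{-1}W$ in \eqref{weak}, with $W\in\X$ arbitrary. This shows that $Z=(\omega-\cA)^{-1}U$ is a classical solution of $Z_t=\cA Z$ with $Z|_{t=0}=0$. Hence $U=0$.
\end{proof}

\subsection{The adjoint system}
For $\Phi_T=(\varphi_T,\psi_T)\in\X$ let $\Phi(t)=(\varphi,\psi)(t)=S^*(T-t)\Phi_T$. If $\Phi_T\in D_*$, this is the classical solution of
\begin{equation}\label{adjoint}
\Phi_t+\cL\Phi=0,\qquad\Phi(t)\in D_*,\qquad\Phi(T)=\Phi_T.
\end{equation}
By \eqref{minus}, $-\frac d{dt}\ip{q_-\Phi}\Phi+\kappa\|\Phi_x\|^2\le C\|\Phi\|^2$. So $\|\Phi_T\|$ bounds $\Phi$ in $L^2(0,T;H^1)$ and $\Phi_t$ in $L^2(0,T;H^{-2})$. By the Aubin--Lions lemma, the operator
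\[
K:\X\to L^2(0,T;\X),\qquad K\Phi_T=\Phi,
\]
is compact.

Define $\Lambda:L^2(0,T)^2\to\X$ by $\Lambda f_1=U(T)$, where $U$ solves \eqref{lin} with all other data zero. For $f_1\in C_c^\infty(0,T)^2$ and $\Phi_T\in D_*$, \eqref{green} gives $\frac d{dt}\ip U\Phi=f_1\cdot A\Phi_x(t,L)$. Therefore
\begin{equation}\label{dual}
\Lambda^*\Phi_T=A\Phi_x(\cdot,L)\qquad(\Phi_T\in D_*).
\end{equation}

\subsection{Nonlinear system}\label{nonlin}
Since $H^1\subset L^\infty$, on any time interval $I$ we have
\begin{equation}\label{bilinear}
\|N(U)-N(V)\|_{L^1(I;\X)}\le C\big(\|U\|_{L^2(I;H^1)}+\|V\|_{L^2(I;H^1)}\big)\|U-V\|_{L^2(I;H^1)}.
\end{equation}
Suppose two solutions of \eqref{kdv}--\eqref{inputs} with the same inputs agree at time $t_0<T$. On a short interval $I=[t_0,t_0+\varepsilon]$, Proposition \ref{wellposed} and \eqref{bilinear} bound $\|U-V\|_{L^2(I;H^1)}$ by half of itself, so they agree on $I$. By continuity in time, solutions are unique in $X_T$.

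\section{Observability Properties}\label{obs}

\subsection{Case A: four controls}
Configurations (i)--(iv) all contain $f_1=(h_1,g_1)$. This input alone gives observability up to a compact term.

\begin{proposition}\label{fredholm}
For every $T>0$, the range of $\Lambda$ contains a closed subspace of $\X$ of finite codimension.
\end{proposition}

\begin{proof}
For a solution of \eqref{adjoint}, \eqref{plus} gives $\frac d{dt}\big(t\ip{q_+\Phi}\Phi\big)\le C(\|\Phi\|^2+|\Phi_x(t,L)|^2)$. Integrating, and using \eqref{dual} and density, we get
\[
\|\Phi_T\|^2\le C\big(\|\Lambda^*\Phi_T\|^2+\|K\Phi_T\|^2\big)\qquad(\Phi_T\in\X).
\]
Thus $\Lambda\Lambda^*+K^*K$ is invertible. Since $K$ is compact, $\Lambda\Lambda^*$ is a Fredholm operator, and its range is the required subspace.
\end{proof}

The next lemma is the main step. Its Step 1 is Rosier's transform argument, as used in \cite{CGP2,GPR}. Steps 2 and 3 replace the analysis of the roots in \cite[Lemma 3.2]{GPR}.

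\begin{lemma}\label{ucp}
Fix one of {\rm(i)--(iv)}, excluding \eqref{exc} in {\rm(i)}. Let $\lambda\in\C$, and let $\Phi\in D_*$ be complex-valued with $\cL\Phi=-\lambda\Phi$. If the coefficient of every active input in $B(f,\Phi)$ is zero, then $\Phi=0$.
\end{lemma}

\begin{proof}
Suppose $\Phi\ne0$. Since $h_1$ and $g_1$ are active, $\Phi'(L)=0$. If $\Phi''(0)=0$, all Cauchy data of $\Phi$ vanish at $0$. If $\Phi(L)=0$, they all vanish at $L$. Both are impossible, and this settles (iii) and (iv). In the other two configurations,
\[
A\Phi''(0)=\gamma e_j,\qquad A\Phi(L)=\beta e_j,\qquad\beta,\gamma\in\C\setminus\{0\},
\]
with $j=2$ in (i) and $j=1$ in (ii). Also $\lambda\neq0$. Otherwise $A\Phi''+R\Phi$ would be constant, whereas it equals $\gamma e_j$ at $0$ and vanishes at $L$.

Put $P(\mu)=\mu^3A+\mu R+\lambda M$ and $p=\det P$. Let $\mathcal V$ be the six-dimensional space of all solutions of $P(\partial_x)Y=0$ on $\R$. If $Y\in\mathcal V$ satisfies the boundary conditions of $D_*$ and $Y'(L)=0$, then
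\begin{equation}\label{Jends}
J_Y(0)=0,\qquad J_Y(L)=-r|Y_2(L)|^2,\qquad J_Y'=-2(\re\lambda)\,MY\cdot\bar Y,
\end{equation}
and therefore
\begin{equation}\label{key}
2(\re\lambda)\|Y\|^2=r|Y_2(L)|^2.
\end{equation}
In Steps 1--3 we assume $a\ne0$.

\smallskip
\emph{Step 1: divisibility.} The function $\hat\Phi(\mu)=\int_0^Le^{-\mu x}\Phi(x)\,dx$ is entire. Integration by parts gives
\[
P(\mu)\hat\Phi(\mu)=-\big[e^{-\mu x}(A\Phi''+R\Phi+\mu A\Phi'+\mu^2A\Phi)\big]_0^L=(\gamma-\beta\mu^2e^{-L\mu})e_j .
\]
By Cramer's rule,
\[
p(\mu)\hat\Phi_{3-j}(\mu)=-ab\mu^3(\gamma-\beta\mu^2e^{-L\mu}).
\]
Since $ab\ne0$ and $p(0)=bc\lambda^2\neq0$, it follows that $\gamma e^{L\mu}-\beta\mu^2=H(\mu)p(\mu)$ with $H$ entire.

\smallskip
\emph{Step 2: translation.} Substitute for $\mu$ the endomorphism $\partial_x$ of the finite-dimensional space $\mathcal V$. On this space $p(\partial_x)=(\operatorname{adj}P)(\partial_x)P(\partial_x)=0$, and $e^{L\partial_x}$ is translation by $L$. Hence
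\begin{equation}\label{shift}
\gamma Y(x+L)=\beta Y''(x)\qquad\text{for all }Y\in\mathcal V,\ x\in\R.
\end{equation}

\smallskip
\emph{Step 3: energy.} Given $z\in\C^2\setminus\{0\}$, take $Y\in\mathcal V$ with $Y(0)=Y'(0)=0$ and $Y''(0)=\gamma z$. The equation and its derivative give $Y'''(0)=0$ and $AY''''(0)=-\gamma Rz$. So \eqref{shift} and its first two derivatives at $x=0$ give
\[
Y(L)=\beta z,\qquad Y'(L)=0,\qquad AY''(L)=-\beta Rz=-RY(L).
\]
Thus \eqref{key} applies, and $2(\re\lambda)\|Y\|^2=r|\beta z_2|^2$. The choice $z=e_1$ gives $\re\lambda=0$. The choice $z=e_2$ then gives $r=0$, contrary to \eqref{coef}.

\smallskip
\emph{The case $a=0$.} The equations decouple, and $\Phi_{3-j}$ vanishes because its Cauchy data at $0$ do. If $j=1$ or $r<0$, then $r|\Phi_2|^2\le0$ everywhere. By \eqref{Jends}, $J_\Phi$ is monotone and nonnegative at both ends, so $J_\Phi\ge0$. But \eqref{intflux} gives $\int_0^LJ_\Phi<0$. If $j=2$ and $r>0$, then $y(x)=\Phi_2(x/\sqrt r)$ solves \eqref{scalar} with $\ell=\sqrt rL$, which is the excluded case \eqref{exc}.
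\end{proof}

\subsection{Case B: three controls}
Here we use test functions concentrated near $x=L$. Fix $j\in\{1,2\}$. The matrix $M^{-1}A$ is diagonalizable with positive eigenvalues. For each eigenvalue $\alpha$, the equation $1+\alpha\mu^3=0$ has two roots with positive real part. Hence the real solutions of $MY+AY'''=0$ that decay exponentially at $-\infty$ form a space of dimension four. We may impose three linear conditions and normalize, to obtain such a solution with
\[
Y''(0)=0,\qquad e_j\cdot AY'(0)=0,\qquad\int_{-\infty}^0MY\cdot Y=1.
\]
Multiplying its equation by $2Y$ and integrating gives
\begin{equation}\label{two}
AY'(0)\cdot Y'(0)=2.
\end{equation}
Let $Z(s)=-\frac12s^2e^sA^{-1}RY(0)$. Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ near $L$. Put
\[
\Phi_n(x)=n^{1/2}\chi(x)\,(Y+n^{-2}Z)\big(n(x-L)\big),\qquad E_n=\cL\Phi_n+n^3\Phi_n .
\]
Since $Z(0)=Z'(0)=0$ and $AZ''(0)=-RY(0)$, we have $\Phi_n\in D_*$ and $\Phi_n'(L)=n^{3/2}Y'(0)$. Moreover
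\[
\|\Phi_n\|\to1,\qquad\|E_n\|\le Cn,
\]
because the leading terms of $E_n$ cancel by the equation for $Y$, and the terms containing derivatives of $\chi$ are exponentially small. For any solution of \eqref{lin} with $U_0=0$ and $f_2=0$, \eqref{weak} gives
\begin{equation}\label{layer}
\ip{U(T)}{\Phi_n}=\int_0^Te^{-n^3(T-t)}\Big(\ip U{E_n}+\ip F{\Phi_n}+n^{3/2}f_1\cdot AY'(0)\Big)dt.
\end{equation}

\begin{proof}[Proof of Proposition \ref{sharp}{\rm(a)}]
Take $j=1$. Then $Y_1'(0)=-aY_2'(0)$, and \eqref{two} reads $(1-a^2b)Y_2'(0)^2=2$. The function $\rho_n(t)=\sqrt2\,n^{3/2}e^{-n^3(T-t)}$ has norm at most $1$ in $L^2(0,T)$. Let $U_n$ solve \eqref{lin} with $f_1=\rho_nA^{-1}e_2$ and all other data zero. The $U_n$ are bounded in $X_T$, so \eqref{layer} gives
\[
\ip{U_n(T)}{\Phi_n}^2\longrightarrow\tfrac12Y_2'(0)^2=\frac1{1-a^2b}.
\]
On the other hand, let $(\varphi,\psi)$ solve \eqref{adjoint} with final value $\Phi_n$. By \eqref{dual} and \eqref{C1},
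\[
\ip{U_n(T)}{\Phi_n}^2=\Big(\int_0^T\rho_n(t)\psi_x(t,L)\,dt\Big)^2\le\frac{C_1}c\|\Phi_n\|^2\longrightarrow\frac{C_1}c.\qedhere
\]
\end{proof}

\section{Exact Controllability}\label{contr}

\subsection{Linear system}
We pass from Proposition \ref{fredholm} and Lemma \ref{ucp} to controllability by the classical compactness--uniqueness method. See \cite[Lemma 3.4]{Ro}, and Duprez and Olive \cite{DO} for an abstract version and its history.

\begin{theorem}\label{linear}
Assume \eqref{coef} and fix one of {\rm(i)--(iv)}, excluding \eqref{exc} in {\rm(i)}. There is a bounded linear map $\Psi:\X\to\mathcal U_T$, with values in that configuration, such that for every $W\in\X$ the solution of \eqref{lin} with $U_0=0$, $F=0$ and $f=\Psi W$ satisfies $U(T)=W$.
\end{theorem}

\begin{proof}
Let $\cR_\tau$ be the space of states reached at time $\tau$, with $U_0=0$ and $F=0$, by controls in $\mathcal U_\tau$ of the given configuration. By Proposition \ref{fredholm} it contains a closed subspace of finite codimension, so it is itself closed and of finite codimension. Extending a control by zero, before or after its interval, shows that
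\[
\cR_\tau\subset\cR_{\tau+s},\qquad S(s)\cR_\tau\subset\cR_{\tau+s}\qquad(s\ge0).
\]
The codimension of $\cR_\tau$ is nonincreasing and integer-valued. It is therefore constant on some interval $[\tau,\tau+\varepsilon]\subset(0,T]$, and we fix this $\tau$. Then $S(s)\cR_\tau\subset\cR_\tau$ for $s\le\varepsilon$, and hence for all $s\ge0$.

It follows that $S^*$ restricts to a continuous semigroup on the finite-dimensional space $\cR_\tau^\perp$. So this space lies in $D_*$ and is invariant under $\cL$. If it is nonzero, its complexification contains some $\Phi\ne0$ with $\cL\Phi=-\lambda\Phi$. By \eqref{weak}, for every control of the configuration,
\[
0=\ip{U(\tau)}\Phi=\int_0^\tau e^{-\lambda(\tau-t)}B(f(t),\Phi)\,dt .
\]
The coefficient of each active input must then vanish, which contradicts Lemma \ref{ucp}. Hence $\cR_T\supset\cR_\tau=\X$. The map $f\mapsto U(T)$ is thus a bounded surjection between Hilbert spaces, and we take for $\Psi$ a bounded right inverse.
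\end{proof}

\subsection{Nonlinear system}
\begin{proof}[Proof of Theorem \ref{main}]
The assertion on (v) and (vi) follows from Proposition \ref{sharp}(a). For (i)--(iv) we use the fixed point argument of \cite{Ro}.

Given $V\in X_T$, let $W$ solve \eqref{lin} with initial value $U_0$, source $N(V)$ and zero inputs. Let $\Gamma(V)$ be the solution with the same initial value and source, and with $f=\Psi(U_T-W(T))$. By linearity, $\Gamma(V)(T)=U_T$. Put $\eta=\|U_0\|+\|U_T\|$. Proposition \ref{wellposed}, Theorem \ref{linear} and \eqref{bilinear} give a constant $C_0$, independent of $U_0$ and $U_T$, such that
\[
\|\Gamma(0)\|_{X_T}\le C_0\eta,\qquad
\|\Gamma(V)-\Gamma(\tilde V)\|_{X_T}\le C_0\big(\|V\|_{X_T}+\|\tilde V\|_{X_T}\big)\|V-\tilde V\|_{X_T}.
\]
Let $\eta\le\delta:=1/(8C_0^2)$. On the closed ball of radius $2C_0\eta$ in $X_T$, the map $\Gamma$ has Lipschitz constant at most $1/2$, and it maps this ball into itself. Its fixed point solves \eqref{kdv}--\eqref{inputs}, ends at $U_T$ and satisfies \eqref{cost}. Uniqueness was proved in Section \ref{nonlin}.
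\end{proof}

\section{Further Comments and an Open Problem}\label{comments}

\begin{proof}[Proof of Proposition \ref{sharp}{\rm(b)}]
Let $U\in X_T$ solve \eqref{kdv}--\eqref{inputs} with $U_0=0$. Use \eqref{layer} with $j=1$ in configuration (v) and $j=2$ in (vi), so that $f_1\cdot AY'(0)=0$. Since $\|N(U)\|\le C\|U\|^{1/2}\|U\|_{H^1}^{3/2}$, we have $N(U)\in L^{4/3}(0,T;\X)$. H\"older's inequality gives
\[
|\ip{U(T)}{\Phi_n}|\le C_U\,n^{-3/4},
\]
with $C_U$ independent of $n$. If all states in a ball around $0$ were reachable, the sequence $n^{3/4}\Phi_n$ would be weakly bounded in $\X$, and hence bounded. This contradicts $\|\Phi_n\|\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}{\rm(c)}]
Let $y\neq0$ solve \eqref{scalar} with $\ell=\sqrt rL$. Then $\Phi(x)=(0,y(\sqrt r\,x))$ is an eigenfunction of $\cA^*$, and $B(f,\Phi)=0$ in configuration (i). Choose $W\in\X$ with $\ip W\Phi\neq0$. By \eqref{weak}, solutions with $U_0=0$ satisfy $|\ip{U(T)}\Phi|\le C\|F\|_{L^1(0,T;\X)}$. So the linearized system cannot reach $W$ from $0$. For the nonlinear system with $U_0=0$ and $U_T=\varepsilon W$, \eqref{bilinear} and \eqref{cost} would give $\varepsilon|\ip W\Phi|\le C\varepsilon^2$. This fails for small $\varepsilon>0$.
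\end{proof}

\begin{remark}\label{literal}
In \cite[Proposition 2.4]{GPR}, $C_1$ is introduced componentwise and without squares:
\[
\sup_x\|\varphi_x(\cdot,x)\|_{L^2(0,T)}\le C_1\|\varphi_T\|_{L^2},\qquad
\sup_x\|\psi_x(\cdot,x)\|_{L^2(0,T)}\le C_1\|\psi_T\|_{L^2}.
\]
If $a\ne0$, no such constant exists, so the hypothesis for three controls is again empty. Indeed, take $\psi_T=0$ and $0\neq\varphi_T\in C_c^\infty(0,L)$. The second bound forces $\psi\equiv0$, and the second equation of \eqref{adjoint} at $t=T$ gives $ab\varphi_T'''=0$, which is absurd.

If $a=0$ and $r=c=1$, these are scalar trace estimates, which hold with some constant $k$ by \cite[Theorem 2.6 and Proposition 2.8]{CRZ}. Rescaling time in the equation for $\psi$ shows that they hold with $C_1=k\sqrt c$ for every $c\ge1$. The condition $C_1<c$ is then met for large $c$, while the conclusion fails by Proposition \ref{sharp}(b). So the literal statement of \cite[Theorem 1.1]{GPR} is false if $a=0$ is allowed.
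\end{remark}

\begin{open}
Is \eqref{kdv}--\eqref{inputs} locally exactly controllable in configuration (i) under \eqref{exc}, if \eqref{cost} is not required? For $a_1=a_2=0$ this is the question for a single nonlinear KdV equation at the lengths excluded in \cite[Theorem 1.1]{CRZ}.
\end{open}

\begin{thebibliography}{99}

\bibitem{Ba} J. M. Ball, \emph{Strongly continuous semigroups, weak solutions, and the variation of constants formula}, Proc. Amer. Math. Soc. 63 (1977), 370--373.

\bibitem{CGP1} R. A. Capistrano-Filho, F. A. Gallego and A. F. Pazoto, \emph{Neumann boundary controllability of the Gear--Grimshaw system with critical size restrictions on the spatial domain}, Z. Angew. Math. Phys. 67 (2016); arXiv:1602.00742.

\bibitem{CGP2} R. A. Capistrano-Filho, F. A. Gallego and A. F. Pazoto, \emph{Boundary controllability of a nonlinear coupled system of two Korteweg--de Vries equations with critical size restrictions on the spatial domain}, Math. Control Signals Systems 29 (2017); arXiv:1604.02476.

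\bibitem{CP} E. Cerpa and A. F. Pazoto, \emph{A note on the paper ``On the controllability of a coupled system of two Korteweg--de Vries equations''}, Commun. Contemp. Math. 13 (2011), 183--189.

\bibitem{CRZ} E. Cerpa, I. Rivas and B.-Y. Zhang, \emph{Boundary controllability of the Korteweg--de Vries equation on a bounded domain}, SIAM J. Control Optim. 51 (2013), 2976--3010. Numbering as in arXiv:1209.3543.

\bibitem{CG} T. Colin and J.-M. Ghidaglia, \emph{An initial-boundary-value problem for the Korteweg--de Vries equation posed on a finite interval}, Adv. Differential Equations 6 (2001), 1463--1492.

\bibitem{DO} M. Duprez and G. Olive, \emph{Compact perturbations of controlled systems}, Math. Control Relat. Fields 8 (2018), 397--410; arXiv:1701.06519.

\bibitem{GPR} F. A. Gallego, A. F. Pazoto and I. Rivas, \emph{Boundary effects on the controllability of coupled KdV systems}, ESAIM Control Optim. Calc. Var. 31 (2025), Paper No. 78. Statements and numbering as in arXiv:2302.13443.

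\bibitem{GG} J. A. Gear and R. Grimshaw, \emph{Weak and strong interactions between internal solitary waves}, Stud. Appl. Math. 70 (1984), 235--258.

\bibitem{MOP} S. Micu, J. H. Ortega and A. F. Pazoto, \emph{On the controllability of a coupled system of two Korteweg--de Vries equations}, Commun. Contemp. Math. 11 (2009), 799--827.

\bibitem{Pa} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, New York, 1983.

\bibitem{Ro} L. Rosier, \emph{Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{Si} J. Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat. Pura Appl. 146 (1987), 65--96.

\end{thebibliography}

\end{document}
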